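\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\ph}{ph}
\newcommand{\X}{{\bf X}}

\title{A short proof of the algebraic characterization of\\
general Gaussian latent tree models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leung and Drton described by polynomial equalities and inequalities the
covariance matrices without zero entries in a Gaussian latent tree model whose
inner nodes may be observed. Their argument rests on the tree metric theorem,
on a comparison of two trees through their splits, and on a separate
treatment of signs. We give a self-contained proof that needs none of these.
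Root the tree at an observed node and divide each observed variable by its
covariance with the root. The constraints then say that the covariance of two
variables is a nondecreasing function of their last common ancestor, so it is
the covariance of a Gaussian random walk on the tree. The companion
characterization of pseudo-metrics on a fixed tree is a special case.
\end{abstract}

\section{Introduction}

A Gaussian latent tree model explains the dependence among observed variables
by placing them, together with unobserved ones, on the nodes of a tree. Its
fit can be assessed without maximizing a likelihood once one knows which
polynomial constraints single out its covariance matrices. Such constraints
were given for the star tree by \citet{BdL} and for every tree observed at its
leaves by \citet{Shiers}, the equalities having been found by
\citet{Sullivant}. \citet[Corollary~2.2]{LD} allowed inner nodes to be
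observed and based a goodness-of-fit test on the resulting description. That
description is the subject of this paper.

The existing proof passes to the distances $-\log|\rho_{pq}|$, where
$\rho_{pq}$ are the correlations. The tree metric theorem
\citep[Theorem~7.2.6]{SS} realizes these distances on some auxiliary tree.
Two further results \citep[Theorem~6.3.5 and Lemma~7.1.4]{SS}, with an
inspection of the subtrees spanned by three or four nodes, transfer the
realization to the given tree. Finally the signs are restored as in
\citet[Theorem~3]{Shiers}. We work instead on the given tree and with the
signed covariances throughout. One elementary lemma on common ancestors
replaces the three results from phylogenetics, and one rescaling both removes
the signs and exhibits the latent variables.

The rescaling has well-known antecedents. It is a multiplicative form of the
Farris transform, or Gromov product, with which the textbook proof of the tree
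metric theorem begins \citep[Section~7.2]{SS}; \citet[Appendix~G]{CPB} use
that transform to reduce four-point conditions to those containing a fixed
leaf. The random walk is the Brownian motion tree model of \citet{Fel}.
Closest to our argument are \citet{SUZ}, who describe the covariance matrices
of that model as monotone functions of the last common ancestor, and who
parametrize the quartet equations of a tree by diagonal rescalings of
functions of the last common ancestor. Writing a Gaussian Markov process as a
rescaled Brownian motion goes back to \citet{Doob}, and related factorizations
for fully observed trees appear in \citet{Nabben} and \citet{DMS}. Our
contribution is the short passage from the constraints to this representation.
No result from these works is used in the proofs.

Section~\ref{sec:char} states the lemma and the characterization.
Section~\ref{sec:star} illustrates the construction with the star tree, and
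Section~\ref{sec:disc} discusses a by-product. Complete proofs are in
Section~\ref{sec:proofs}.

\paragraph*{Notation.}
For nodes $u,v$ of a tree, $\ph(u,v)$ is the set of edges on the path joining
them, that is, the set of edges that separate $u$ from $v$. We write
$pq\parallel rs$ if $\ph(p,q)\cap\ph(r,s)=\emptyset$. Indices may coincide
unless they are said to be distinct. In a rooted tree each node counts as its
own ancestor and descendant, and $u\wedge v$ is the last common ancestor of
$u$ and $v$. A function $h$ on the nodes is \emph{nondecreasing} if
$h(u)\le h(v)$ whenever $v$ is a child of $u$. For a symmetric matrix
$\Sigma=(\sigma_{pq})$ with positive diagonal,
$\rho_{pq}=\sigma_{pq}/\sqrt{\sigma_{pp}\sigma_{qq}}$.

\section{Characterization of Gaussian latent trees through a root}
\label{sec:char}

Throughout, $T=(V,E)$ is a finite tree, and $\X=\{1,\dots,m\}\subseteq V$ is a
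set of \emph{observed} nodes that includes every node of degree at most two.
The other nodes are \emph{latent}. A Gaussian vector $(Z_v)_{v\in V}$ with
positive variances is \emph{Markov on $T$} if, for every node $v$, the
subvectors indexed by the components of $T-v$ are conditionally independent
given $Z_v$. The model $\mathcal M_\X(T)$ consists of the distributions of
$(Z_p)_{p\in\X}$ for such vectors. If $v$ lies between $u$ and $w$, the
partial covariance of $Z_u$ and $Z_w$ given $Z_v$ vanishes, so correlations
multiply along paths:
\begin{equation}\label{para}
\rho_{pq}=\prod_{e\in\ph(p,q)}\theta_e ,\qquad p,q\in\X,
\end{equation}
where $\theta_e\in[-1,1]$ is the correlation across the edge $e$.

\begin{remark}
The values $\theta_e=\pm1$ must be admitted, because the inequalities below
are not strict. \citet{LD} introduce the model by the pairwise Markov property
and then work with the parametrization \eqref{para}. We follow \citet{Shiers}
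in using separation by nodes, which yields \eqref{para} for singular vectors
too. Our proof of necessity uses only \eqref{para}, and our proof of
sufficiency constructs a vector that is Markov on $T$ and hence also pairwise
Markov.
\end{remark}

All the combinatorics needed to construct the latent variables is contained in
the next lemma.

\begin{lemma}\label{lem:height}
Root $T$ at an observed node. Let $(K_{pq})_{p,q\in\X}$ be a real symmetric
matrix such that, for all $p,q,r\in\X$,
\begin{equation}\label{rooted}
p\wedge r=q\wedge r\quad\Longrightarrow\quad K_{pr}=K_{qr}\le K_{pq}.
\end{equation}
Then there is a nondecreasing $h:V\to\mathbb R$ with $K_{pq}=h(p\wedge q)$ for
all $p,q\in\X$.
\end{lemma}

With $o$ denoting the root, we shall apply the lemma to
\begin{equation}\label{K}
K_{pq}=\frac{\sigma_{pq}}{\sigma_{op}\,\sigma_{oq}},
\end{equation}
the covariance matrix of the rescaled variables $Z_p/\sigma_{op}$.

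To list the constraints, let $\mathcal L$ be the set of triples of distinct
observed nodes of which one lies on the path between the other two. We write
$p-q-r\in\mathcal L$ when the middle node is $q$, which amounts to
$pq\parallel qr$. Four distinct observed nodes can be split into two pairs in
three ways; call the pairing $\{p,q\},\{r,s\}$ \emph{disjoint} if
$pq\parallel rs$. Let $\mathcal Q$ be the set of quadruples with exactly one
disjoint pairing, and write $\{p,q\}|\{r,s\}\in\mathcal Q$ to name that
pairing.

\begin{theorem}[{\citealp[Corollary~2.2]{LD}}]\label{thm:main}
Let $\Sigma$ be a symmetric $m\times m$ matrix with positive diagonal and
$0<|\rho_{pq}|\le1$ for all $p,q$; in particular, $\Sigma$ may be any
covariance matrix without zero entries. Then $\Sigma$ is the covariance matrix
of a distribution in $\mathcal M_\X(T)$ if and only if the following hold for
distinct indices.
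\begin{enumerate}
\item[(i)] Inequalities:
\begin{enumerate}
\item[(a)] $\sigma_{pq}\sigma_{pr}\sigma_{qr}\ge0$ for all $p,q,r$;
\item[(b)] $\sigma_{pr}^2\sigma_{qr}^2\le\sigma_{rr}^2\sigma_{pq}^2$ for all
$p,q,r$ with $\{p,q,r\}\notin\mathcal L$;
\item[(c)] $\sigma_{pr}^2\sigma_{qs}^2\le\sigma_{pq}^2\sigma_{rs}^2$ if
$\{p,q\}|\{r,s\}\in\mathcal Q$.
\end{enumerate}
\item[(ii)] Equalities:
\begin{enumerate}
\item[(a)] $\sigma_{pq}\sigma_{qr}=\sigma_{qq}\sigma_{pr}$ if
$p-q-r\in\mathcal L$;
\item[(b)] $\sigma_{pr}\sigma_{qs}=\sigma_{ps}\sigma_{qr}$ if
$\{p,q\}|\{r,s\}\in\mathcal Q$;
\item[(c)] $\sigma_{pq}\sigma_{rs}=\sigma_{pr}\sigma_{qs}=\sigma_{ps}\sigma_{qr}$
if $\{p,q,r,s\}\notin\mathcal Q$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Positive semidefiniteness is not assumed here, so the theorem applies to
$\sigma_{pq}=e^{-\delta_{pq}}$ for any pseudo-metric $\delta$. The lemma from
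which Leung and Drton deduced their characterization thus becomes a special
case of it.

\begin{corollary}[{\citealp[Lemma~2.1]{LD}}]\label{cor:metric}
A pseudo-metric $\delta$ on $\X$ has the form
$\delta_{pq}=\sum_{e\in\ph(p,q)}w(e)$ with all $w(e)\ge0$ if and only if, for
distinct indices,
\begin{align}
\delta_{pq}+\delta_{rs}&\le\delta_{pr}+\delta_{qs}=\delta_{ps}+\delta_{qr}
&&\text{whenever } pq\parallel rs,\label{four}\\
\delta_{pq}+\delta_{qr}&=\delta_{pr}
&&\text{whenever } p-q-r\in\mathcal L.\label{three}
\end{align}
\end{corollary}

\section{The star tree model}\label{sec:star}

Let $T$ have a latent center $H$ and leaves $1,\dots,m$, with $m\ge3$, and
root it at the leaf $1$. Any two distinct leaves $p,q\ge2$ have $p\wedge q=H$.
The conclusion of Lemma~\ref{lem:height} for the matrix \eqref{K} is therefore
that the ratios $\sigma_{pq}/(\sigma_{1p}\sigma_{1q})$ share one value
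$c=h(H)$, and that
\[
1/\sigma_{11}\le c\le\sigma_{pp}/\sigma_{1p}^2,\qquad p\ge2 .
\]
Put $\beta_1=1/\sqrt c$ and $\beta_p=\sigma_{1p}\sqrt c$ for $p\ge2$. Then
$\sigma_{pq}=\beta_p\beta_q$ for all $p\ne q$, and $\sigma_{pp}\ge\beta_p^2$
for all $p$. This is the classical solution of the single factor model. The
signs of the loadings come from the first row of $\Sigma$, and monotonicity of
$h$ says that the error variances are nonnegative.

\section{Discussion}\label{sec:disc}

The proof shows that a matrix $\Sigma$ as in Theorem~\ref{thm:main} belongs to
the model exactly when $K_{pq}=h(p\wedge q)$ for a nondecreasing $h$. This
gives a much shorter list of constraints. For each node $v$ fix observed nodes
$a,b$ with $a\wedge b=v$, taking $a=b=o$ for the root, and set $h(v)=K_{ab}$.
The equations $K_{pq}=h(p\wedge q)$ are automatic for the chosen pairs, and
also for pairs containing $o$, since $K_{op}=1/\sigma_{oo}$. There remain
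$\binom m2-|E|$ equalities, together with one inequality for each edge. For
trees observed at their leaves, this number of equalities is the codimension
found by \citet{Shiers}.

The shorter list involves division by the covariances with the root, which is
unstable when these are small. We make no claim that it improves the tests of
\citet{LD} or \citet{SDL}, which are designed for such nearly singular cases.

\section{Supplementary material: proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph*{Necessity.}
Assume \eqref{para} and let $pq\parallel rs$. Let $D$ be the set of edges with
$p,q$ on one side and $r,s$ on the other, and put
$t=\prod_{e\in D}\theta_e^2\in[0,1]$. An edge of $\ph(p,q)$ does not separate
$r$ from $s$, so it lies on exactly one of $\ph(p,r)$ and $\ph(q,s)$. The same
holds for an edge of $\ph(r,s)$. Any other edge lies on both of these paths if
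it is in $D$, and on neither if it is not. Since $D$ is unchanged when $r$ and
$s$ are exchanged, \eqref{para} gives
\begin{equation}\label{identity}
\sigma_{pr}\sigma_{qs}=\sigma_{ps}\sigma_{qr}=t\,\sigma_{pq}\sigma_{rs}.
\end{equation}
This contains (i)(c) and (ii)(b). Applied to $pq\parallel qr$ it is (ii)(a).
Applied to $pq\parallel rr$, which always holds, it reads
$\sigma_{pr}\sigma_{qr}=t\sigma_{pq}\sigma_{rr}$ and yields (i)(a) and (i)(b).

Finally, every quadruple has a disjoint pairing: if $\ph(p,q)$ and $\ph(r,s)$
share an edge, pair the two nodes on each side of that edge. A quadruple
outside $\mathcal Q$ therefore has at least two disjoint pairings, and the
first equality of \eqref{identity} for these two gives (ii)(c).

\paragraph*{Sufficiency.}
Assume (i) and (ii). We first collect the constraints into one statement that
allows repeated indices:
\begin{equation}\label{unified}
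pq\parallel rs\quad\Longrightarrow\quad
\sigma_{pr}\sigma_{qs}=\sigma_{ps}\sigma_{qr}
\quad\text{and}\quad
|\sigma_{pr}\sigma_{qs}|\le|\sigma_{pq}\sigma_{rs}| .
\end{equation}
For distinct indices this follows from (ii)(b) and (i)(c), or from (ii)(c).
The statement is invariant under exchanging the two pairs or the members of a
pair, so only two coincidences need checking.
\begin{itemize}
\item If $q=r$, the inequality is trivial and the equality reads
$\sigma_{pq}\sigma_{qs}=\sigma_{ps}\sigma_{qq}$. This is trivial if
$q\in\{p,s\}$. Otherwise $p-q-s\in\mathcal L$, and it is (ii)(a).
\item If $r=s$, the equality is trivial and the inequality reads
$|\rho_{pr}\rho_{qr}|\le|\rho_{pq}|$. This is (i)(b), unless
$\{p,q,r\}\in\mathcal L$ or two of $p,q,r$ coincide. In those cases one of the
three correlations is the product of the other two, and the inequality holds
because none of them exceeds $1$ in absolute value.
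\end{itemize}

Now root $T$ at any $o\in\X$ and define $K$ by \eqref{K}. Each $K_{pq}$ is
positive: it has the sign of $\sigma_{pq}\sigma_{op}\sigma_{oq}\neq0$, which
is covered by (i)(a) or else is a diagonal entry times a square. Suppose that
$p\wedge r=q\wedge r$. An ancestor of $r$ is then an ancestor of both $p$ and
$q$ or of neither. Hence no edge of $\ph(r,o)$ separates $p$ from $q$, that
is, $pq\parallel ro$. Taking $s=o$ in \eqref{unified} and dividing by
$\sigma_{op}\sigma_{oq}\sigma_{or}$ (by its absolute value in the inequality),
we obtain $K_{pr}=K_{qr}\le K_{pq}$. By Lemma~\ref{lem:height},
$K_{pq}=h(p\wedge q)$ for a nondecreasing $h$, and $h(o)=K_{oo}>0$.

Take independent centered Gaussian variables $(\epsilon_v)_{v\in V}$, where
$\epsilon_o$ has variance $h(o)$ and, for a child $v$ of $u$, $\epsilon_v$ has
variance $h(v)-h(u)\ge0$. Let $W_v$ be the sum of $\epsilon_u$ over the
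ancestors $u$ of $v$. The variances telescope, so
\[
\operatorname{Cov}(W_u,W_v)=h(u\wedge v)>0,\qquad u,v\in V .
\]
The vector $W$ is Markov on $T$. Indeed, on the branch at each child of $v$,
the differences $W_w-W_v$ involve only the $\epsilon$'s of that branch, and
these enter no coordinate of $W$ outside the branch. Multiplying $W_p$ by
$\sigma_{op}\ne0$ for each $p\in\X$ preserves the Markov property and turns
the observed covariances into $\sigma_{op}\sigma_{oq}K_{pq}=\sigma_{pq}$.
\qed

\subsection{Proof of Corollary~\ref{cor:metric}}

Put $\sigma_{pq}=\rho_{pq}=e^{-\delta_{pq}}\in(0,1]$. If weights $w$ exist,
then \eqref{para} holds with $\theta_e=\exp(-w(e))$, and \eqref{identity}
gives \eqref{four} and \eqref{three}. Conversely, assume \eqref{four} and
\eqref{three}. Constraint (i)(a) is trivial, (i)(b) is the triangle
inequality, and (ii)(a) is \eqref{three}. Condition \eqref{four} gives (i)(c)
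and (ii)(b), and also (ii)(c), as a quadruple outside $\mathcal Q$ has at
least two disjoint pairings. By Theorem~\ref{thm:main}, \eqref{para} holds.
Every edge lies on a path between two leaves, so no $\theta_e$ is zero, and we
may take $w(e)=-\log|\theta_e|$. \qed

\subsection{Proof of Lemma~\ref{lem:height}}

A latent node is not the root and has degree at least three, so it has at
least two children. Also, every node has an observed descendant, because
leaves are observed. Hence every node $v$ equals $p\wedge q$ for some
$p,q\in\X$: take $p=q=v$ if $v$ is observed, and observed descendants of two
different children otherwise. Set $h(v)=K_{pq}$.

This value does not depend on the pair. Let $p\wedge q=r\wedge s=v$. One of
$p\wedge r$ and $p\wedge s$ equals $v$, for otherwise the child of $v$ on the
way to $p$ would be an ancestor of both $r$ and $s$. Say $p\wedge r=v$. Then
$q\wedge p=r\wedge p$ and $p\wedge r=s\wedge r$, so \eqref{rooted} gives
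$K_{pq}=K_{pr}=K_{rs}$.

Lastly, let $v=p\wedge q$ be a child of $u$. Take $r=u$ if $u$ is observed,
and otherwise let $r$ be an observed descendant of another child of $u$. Then
$p\wedge r=q\wedge r=u$, and \eqref{rooted} gives
$h(u)=K_{pr}\le K_{pq}=h(v)$. \qed

\end{document}
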